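# How Many Steps Does It Take to Audit a Flow Matching Model? A Dimension-Free Test of Velocity Error from Power Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

When a flow matching sampler produces the wrong spectrum, either the solver or the network may be at fault. We construct a statistic that detects network error without data, derivatives or the true velocity. It is a sum of powers and cross-powers, measured along one run of a randomized Euler-type sampler and on re-noised copies of its output.

For every measurable field of linear growth, the mean of the statistic is at least the excess training loss of the clipped field on the distribution that the sampler generates. For every data law with bounded pixels, the mean is at most a constant times the squared velocity error at the probed points, plus $\tilde O(1/N)$ per pixel for a budget of $N$ steps. Neither bound involves the dimension or a Lipschitz constant.

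It follows that, in dimension $d\ge\tilde\Omega(\varepsilon^{-3})$, only $\tilde O(1/\varepsilon)$ evaluations are needed to distinguish the exact field of any bounded law from a field whose clipped excess loss exceeds $\varepsilon$ per pixel on every distribution. This is optimal up to logarithms of $1/\varepsilon$ and of the noise range. The test certifies accuracy on a distribution that the model generates. It does not certify closeness to the training data.

## 1 Introduction

Flow matching (Lipman et al., 2023) generates images by integrating a learned velocity field. Its convergence theory assumes that this field is close to an exact one. The training loss does not verify this assumption, because it equals the velocity error plus an unknown constant.

Anonymous (2027) proposed using power spectra to audit trained fields. That study observed excess high-frequency power at large step counts. It attributed the excess to the network, chiefly because the exact field of a Gaussian target produces none. To make such an attribution for non-Gaussian data, two things must be proved. Every exact field must pass the audit at the step count used, and every field that passes must be nearly exact. *How many steps does such an audit need?*

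Existing theory suggests that the number grows with the resolution. Sampling a general target from approximate scores takes $\tilde\Theta(\sqrt d)$ evaluations in dimension $d$ (Xun & Price, 2026; Chen et al., 2026). With fewer steps, a sampler can visit states that the true process almost never visits, and an exact field could appear faulty there. We show that an audit can nevertheless finish long before the sampler is known to have converged.

**Key insight.** For a suitably randomized step, one function of the posterior nearly decreases at every input, and its decrease pays for the squared movement of the denoiser. An exact denoiser therefore has bounded quadratic variation per pixel along the *numerical* trajectory. This makes a forward–backward entropy estimate accurate after a dimension-free number of steps.

**Summary of findings.**

1. **A spectral statistic brackets the velocity error** (Theorem 1). Its mean bounds from above the clipped excess loss on the generated law. Up to a constant factor and $\tilde O(1/N)$, it bounds from below the error at the probed points relative to every bounded data law.
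2. **Exactness can be tested with $\tilde O(1/\varepsilon)$ evaluations** when $d\ge\tilde\Omega(\varepsilon^{-3})$ (Theorem 2). The test generates a single image.
3. **This cost is optimal up to logarithms** (Theorem 3). If the audited range reaches noise level $1/8$, a test with probe points fixed in advance needs exponentially many evaluations.

## 2 Background

### 2.1 Flow Matching

Let $x_t=(1-t)Z+tX$ with $Z\sim\mathcal N(0,I_d)$ independent of the image $X$. Put $\sigma=(1-t)/t$ and $x=x_t/t=X+\sigma Z$. A velocity $v$ is equivalent to the noise prediction
$$f(x,\sigma)=x_t-t\,v(x_t,t),$$
and the sampling ODE becomes $dx/d\sigma=f$.

A *field* is a Borel map $f$ with $|f(x,\sigma)|\le C_f(1+|x|)$ on each compact range of $\sigma>0$. The constant $C_f$ enters none of our bounds. The *exact field* of a law $\nu$ is
$$f^\nu(x,\sigma)=\mathbb E[Z\mid X+\sigma Z=x],\qquad X\sim\nu .$$
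A law is *bounded* if it is supported in the ball of radius $\sqrt d$. This includes every law on $[-1,1]^d$.

### 2.2 Velocity Error

Fix $0<a\le1/2$. We audit the noise levels in $[a,1/a]$. Let $\Pi$ be the projection onto the ball of radius $2\sqrt d$, and define
$$\mathcal E_\nu(f)=\frac1d\int_a^{1/a}\mathbb E_{X\sim\nu}\big|\Pi f-f^\nu\big|^2(X+\sigma Z,\sigma)\,\frac{d\sigma}{\sigma}.\tag{1}$$
This is the excess flow matching loss per pixel of the clipped field, with the likelihood weighting $t/(1-t)$. Some clipping is needed, since a test cannot detect arbitrarily large values on arbitrarily small sets.

### 2.3 Power Spectra

By Parseval's identity, $|u|^2$ and $\langle u,w\rangle$ are sums over frequencies of a power spectrum and a cross-spectrum. Our statistic uses only such quantities. We do not claim that its individual frequency terms have a sign.

## 3 A Spectral Audit of the Velocity Field

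### 3.1 The Audit Sampler

For a step parameter $0<\gamma\le1/2$, set
$$\Lambda=\log\frac1{a\gamma},\quad \sigma_0=\frac1{a\sqrt\gamma},\quad \sigma_*=a\sqrt\gamma,\quad \rho_0=a\gamma,\quad \bar N=\Big\lceil\frac{512\Lambda}{\gamma}\Big\rceil .$$
Start from $x_0\sim\mathcal N(0,\sigma_0^2I)$. At step $n$, independently draw $\alpha_n$ uniformly from $[0,1/16]$, $\eta_n$ uniformly from $[0,\gamma]$, and $W_n\sim\mathcal N(0,I)$. Put
$$s_n=\alpha_n\eta_n,\qquad \tau_n=\alpha_n^2\eta_n,\qquad h_n=2s_n+\tau_n,\qquad f_n=f(x_n,\sigma_n),$$
and update
$$\sigma_{n+1}=\frac{\sigma_n}{\sqrt{1+h_n}},\qquad x_{n+1}=x_n+\frac{\sigma_n}{1+h_n}\Big(\sqrt{\tau_n}\,W_n-(s_n+\tau_n)f_n\Big).\tag{2}$$
This combines an ODE step of size $s_n$ with a smaller stochastic step of size $\tau_n$. Stop at the first index $N$ with $\sigma_N\le\sigma_*$ or $N=\bar N$. Let $q$ be the law of the output $x_N$.

### 3.2 The Statistic

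The first term compares the power of the injected noise with the power of the residual left by inverting each step:
$$W_n^-=\frac{x_{n+1}+s_n\sigma_{n+1}f_{n+1}-x_n}{\sigma_n\sqrt{\tau_n}},$$
$$A=-\frac{|x_0|^2}{2\sigma_0^2}+\sum_{n<N}\Big[d\log(1+h_n)+\frac{|W_n^-|^2-|W_n|^2}2\Big].\tag{3}$$

The second term re-noises the output. Let $\underline\sigma=\min(\sigma_N,\sigma_*)$ and $\rho_1=\sqrt{a^2-\underline\sigma^2}$. On $J=[\rho_0,\rho_1]\cup[a,\sigma_0]$, define
$$\sigma(\rho)=\begin{cases}\sqrt{\rho^2+\underline\sigma^2},&\rho\le\rho_1,\\ \rho,&\rho\ge a,\end{cases}\qquad F_\rho(y)=\Pi\Big(\frac{\rho}{\sigma(\rho)}f(y,\sigma(\rho))\Big).$$
Set $F_\rho=0$ for $\rho\notin J$. With $F_\rho$ evaluated at $x_N+\rho Z$, let
$$L=\frac{|x_N|^2}{2\sigma_0^2}+\frac d2+\int_{\rho_0}^{\sigma_0}\mathbb E_Z\big[|F_\rho|^2-2\langle F_\rho,Z\rangle\big]\frac{d\rho}\rho,\qquad S=A+L.\tag{4}$$
Sampling $\rho$ and $Z$ gives an unbiased estimate of $S$.

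### 3.3 What the Statistic Measures

The error of $f$ relative to a law $\mu$, at the points probed by the audit, is
$$\Delta_\mu(f)=\frac1d\,\mathbb E\Big[\gamma\sum_{n=0}^N|f-f^\mu|^2(x_n,\sigma_n)+\int_J|f-f^\mu|^2\big(x_N+\rho Z,\sigma(\rho)\big)\frac{d\rho}\rho\Big].$$
If $|f-f^\mu|^2\le\delta^2d$ everywhere, then $\Delta_\mu(f)=O(\Lambda\delta^2)$.

**Theorem 1 (Spectral audit).** *There are universal constants $c_0,C>0$ with the following property. Suppose $\gamma\Lambda\le c_0$ and $d\ge2\log(1/\gamma)$. For every field $f$ and every bounded law $\mu$,*
$$\mathcal E_q(f)\ \le\ \frac{\mathbb ES}{d}\ \le\ C\big(\Delta_\mu(f)+\gamma\Lambda\big).\tag{5}$$
*The discretization term satisfies $\gamma\Lambda=O(\Lambda^2/\bar N)$.*

The proof is in Appendix A. Up to a common constant, $-\mathbb EA$ is a lower bound and $\mathbb EL$ is an upper bound on the entropy of the output given the grid. The main work is to show that the two bounds nearly meet for every exact field of a bounded law.

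**Interpretation.** Take $\mu$ to be the unknown data law. If $\mathbb ES/d$ is well above $\gamma\Lambda$, the network must be wrong at the probed points. No bounded target can produce such a value through discretization alone. If $\mathbb ES/d$ is small, the network is nearly the exact field of its own samples.

## 4 The Cost of an Audit

### 4.1 One Generated Image Suffices

**Theorem 2 (Testing exactness).** *There are universal constants $c,C>0$ with the following property. Let $0<\varepsilon\le1/2$, $\ell=\log(1/(a\varepsilon))$ and $d\ge C(\ell/\varepsilon)^3$. There is a test that runs (2) once, with $\gamma$ of order $\varepsilon/\ell$, and makes at most $C\ell^2/\varepsilon$ evaluations. For every field $f$:*

*(a) If $\Delta_\mu(f)\le c\varepsilon$ for some bounded law $\mu$, the test accepts with probability at least $2/3$.*

*(b) If the test accepts with probability at least $1/3$, then $\mathcal E_\nu(f)\le\varepsilon$. Here $\nu$ is the law of $x_N$ conditioned on an event of probability at least $1/4$.*

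Appendix B gives the test and its analysis.

### 4.2 Lower Bounds

Call a randomized test *valid* if it has two properties. It accepts the exact field of each bounded law with probability at least $2/3$. It accepts with probability less than $1/3$ whenever $\mathcal E_\nu(f)>\varepsilon$ for all $\nu$. The test of Theorem 2 is valid.

**Theorem 3 (Optimality).** *Every valid test needs at least $\frac13\lfloor\varepsilon^{-1}\log(1/a)\rfloor$ evaluations in the worst case. If $a\le1/8$, a valid test whose probe points do not depend on the field needs at least $2^d/3$.*

The proof is in Appendix C.

## 5 Practical Guidelines

These guidelines follow from the theorems. We report no experiments, and the constants are not optimized.

1. **Probe the field along its own trajectories.** Without data, probe points fixed in advance cannot give an efficient audit.
2. **Choose the step count from the tolerance.** It need not grow with the number of pixels, and no converged reference is required.
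3. **Check agreement with data separately.** The exact field of the wrong bounded distribution passes every valid data-free test.

## 6 Related Work

**Diagnostics for learned fields.** Anonymous (2027) motivates our question. Daras et al. (2023) and Lai et al. (2023) use the martingale property and the Fokker–Planck equation of exact scores as training penalties. Our formulation follows self-testing in the sense of Blum et al. (1993). We know of no earlier test of exactness that has a dimension-free cost and is sound and complete for all bounded targets.

**Entropy and path ratios.** The left inequality of (5) uses established ideas. Denoising loss is related to entropy and likelihood by Guo et al. (2005), Song et al. (2021) and Kong et al. (2023). Forward–backward path ratios go back to Jarzynski (1997), Crooks (1998) and Neal (2001). Grosse et al. (2015) and Domke (2021) use two-sided simulation bounds to assess inference algorithms. Our contribution is the right inequality of (5), which says that such bounds can be made tight at dimension-free cost, and the resulting test.

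**Convergence bounds.** Benton et al. (2024) bound discretization error under the true marginals. An audit needs control under the sampler's marginals, even when the total divergence is large. Stéphanovitch (2026) obtains dimension-free per-pixel Wasserstein bounds under weak log-concavity. Chen et al. (2026) treat general targets with $\tilde O(\sqrt d)$ evaluations. Like us, they use a noise strength between the ODE and the usual SDE, and describe a step as a tilt of the posterior.

**Proof ingredients.** Up to sign, scale and a constant, our potential is the combination $2\Delta U-|\nabla U|^2$ in Perelman's (2002) entropy. Randomized evaluation times appear in Shen & Lee (2019). The variance estimate in Appendix B is in the spirit of overlap concentration in Bayesian inference (Barbier, 2021).

## 7 Conclusion

Power and cross-power spectra can audit a nonlinear velocity field without data. For bounded targets in high dimension, the optimal cost at per-pixel tolerance $\varepsilon$ is $\tilde\Theta(1/\varepsilon)$ evaluations.

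The result has three limits. The audit uses the randomized sampler (2) rather than deterministic Euler. It evaluates the field on a noise range wider than the one it certifies. Finally, the two sides of (5) measure error at different inputs, and neither is the excess loss on the training distribution.

## A Proof of Theorem 1

### A.1 Setup

Throughout, $C$ denotes a universal constant and $H$ denotes differential entropy. The *grid* $\omega=(\alpha_n,\eta_n)_n$ determines $N$ and all noise levels. Linear growth of $f$ gives the iterates Gaussian tails and makes $S$ integrable. Note that $\Lambda\ge1$, $h_n\le\gamma$ and $\log(\sigma_0/\rho_0)\le2\Lambda$.

We use four standard facts.

* **Entropy inequality.** $\mathbb E_Q\psi\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\psi$.
* **De Bruijn's identity.** If $X\sim\nu$ has finite variance, then $\frac{d}{d\log\rho}H(X+\rho Z)=\mathbb E|f^\nu(X+\rho Z,\rho)|^2$.
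* **Clipping.** Gaussian concentration gives $\mathbb E|Z-\Pi Z|^2\le2e^{-d/2}$. By Jensen's inequality, the same bound holds with $f^\nu(X+\rho Z,\rho)$ in place of $Z$.
* **Diffusions.** Consider a deterministic, positive, piecewise constant noise variance $\lambda$. Girsanov's formula holds for adapted drifts of linear growth (Karatzas & Shreve, 1991, §3.5). A diffusion with Lipschitz drift $b$ and smooth positive marginals $p$ of bounded Fisher information has backward drift $b-\lambda\nabla\log p$ (Haussmann & Pardoux, 1986).

### A.2 Step 1: The Lower Bound

**Lemma 1.** *Let $G$ be an event of probability $p>0$ determined by the run. Let $\nu_\omega$ be the law of $x_N$ given $\omega$ and $G$. Then*
$$\int_{\rho_0}^{\sigma_0}\mathbb E\big[|F_\rho-f^{\nu_\omega}(\cdot,\rho)|^2(x_N+\rho Z)\,\big|\,G\big]\frac{d\rho}\rho\le\mathbb E[S\mid G]+\log\frac1p.\tag{6}$$
*The statement also holds for a fixed grid, and with any predictors of linear growth replacing $F_\rho$ in (4) and (6).*

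*Proof.* Fix $\omega$. Let $r_n(\cdot\mid x_{n+1})$ be the Gaussian density with mean $x_{n+1}+s_n\sigma_{n+1}f_{n+1}$ and covariance $\tau_n\sigma_n^2I$. The forward kernel (2) has covariance $\tau_n\sigma_n^2(1+h_n)^{-2}I$. By (3), the density of the run is therefore
$$(2\pi\sigma_0^2)^{-d/2}\,e^{A}\prod_{n<N}r_n(x_n\mid x_{n+1}).\tag{7}$$
Integrating out $x_0,x_1,\dots$ in order gives $\mathbb E[(2\pi\sigma_0^2)^{d/2}e^{-A}\varphi(x_N)\mid\omega]=1$ for every probability density $\varphi$. Take $\varphi$ to be the density of $\nu_\omega$, and apply Jensen's inequality conditionally on $G$:
$$\mathbb E[A\mid G]\ge\tfrac d2\log(2\pi\sigma_0^2)-\mathbb E[H(\nu_\omega)\mid G]-\log(1/p).\tag{8}$$

For $X\sim\nu_\omega$, the definition of the exact field gives
$$\mathbb E\big[|F_\rho|^2-2\langle F_\rho,Z\rangle\big]=\mathbb E|F_\rho-f^{\nu_\omega}|^2-\mathbb E|f^{\nu_\omega}|^2 .$$
By de Bruijn's identity, the integral of $\mathbb E|f^{\nu_\omega}|^2$ against $d\rho/\rho$ equals
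$$H(X+\sigma_0Z)-H(X+\rho_0Z)\le\tfrac d2\log(2\pi\sigma_0^2)+\tfrac d2+\frac{\mathbb E|X|^2}{2\sigma_0^2}-H(\nu_\omega).$$
Here we bounded the first entropy by the cross-entropy with $\mathcal N(0,\sigma_0^2I)$, and used that convolution increases entropy. Substitute into (4) and add (8). ∎

On $[a,1/a]$, the predictor $F_\rho=\Pi f(\cdot,\rho)$ does not depend on $\omega$. Let $\nu$ be the law of $x_N$ given $G$. Its exact field is the conditional expectation of $f^{\nu_\omega}$ given $x_N+\rho Z$. Jensen's inequality and (6) yield
$$d\,\mathcal E_\nu(f)\le\mathbb E[S\mid G]+\log(1/p).\tag{9}$$
Taking $p=1$ proves the left inequality of (5). Taking $G=\{S\le-r\}$ gives $\mathbb P(S\le-r)\le e^{-r}$. Hence
$$\mathbb ES_+\le\mathbb ES+1.\tag{10}$$

### A.3 Step 2: A Nearly Monotone Potential

Fix a bounded law $\mu$. Let $p_\sigma$ be the density of $X+\sigma Z$ for $X\sim\mu$, and let $D(x,\sigma)=x-\sigma f^\mu(x,\sigma)$ be the posterior mean. Define
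$$\Psi(x,\sigma)=\operatorname{tr}\operatorname{Cov}(Z\mid X+\sigma Z=x)+\tfrac12|f^\mu(x,\sigma)|^2 .$$

**Lemma 2.** *Take one step (2) from an arbitrary $(x,\sigma)$ to $(x',\sigma')$. Put*
$$\zeta=(f-f^\mu)(x,\sigma),\qquad u=\frac{x'-x}\sigma,\qquad m=\frac{D(x',\sigma')-D(x,\sigma)}\sigma .$$
*With expectation over $(\alpha,\eta,W)$,*
$$\mathbb E\Psi(x',\sigma')+\tfrac14\mathbb E\big(|m|^2+|u|^2\big)\le\Psi(x,\sigma)+C|\zeta|^2+C\gamma\big(d+\Psi(x,\sigma)\big).\tag{11}$$

*Proof.* Let $\pi$ be the posterior at $(x,\sigma)$. Write $g=f^\mu(x,\sigma)$, $\xi=(X-D(x,\sigma))/\sigma$ and $V=\mathbb E_\pi|\xi|^2$. Then $\mathbb E_\pi\xi=0$ and $\Psi=V+|g|^2/2$.

*The step as a tilt.* The posterior is proportional to $\exp(\langle x,X\rangle/\sigma^2-|X|^2/(2\sigma^2))\,\mu(dX)$. Substituting (2), the new posterior is $\pi'\propto e^{\Theta(s,\tau,\tau)}\pi$, where
$$\Theta(s,r,\tau)=s\big(\langle g-\zeta,\xi\rangle-|\xi|^2\big)-r\langle\zeta,\xi\rangle+\sqrt\tau\langle W,\xi\rangle-\tfrac\tau2|\xi|^2 .$$
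In particular, $m=\mathbb E_{\pi'}\xi$. Define
$$\phi(s,r,\tau)=\mathbb E_W\log\mathbb E_\pi e^{\Theta(s,r,\tau)},\qquad M=\mathbb E_W|m|^2,\qquad k=\mathbb E_W\langle\zeta,m\rangle .$$
Since $\xi$ is bounded, we may differentiate under the expectations. At $(s,\tau,\tau)$,
$$\phi_s=\mathbb E_W\big[\langle g,m\rangle-\mathbb E_{\pi'}|\xi|^2\big]-k,\qquad \phi_r=-k,\qquad \phi_\tau=-\tfrac12M.\tag{12}$$
The last identity uses Gaussian integration by parts, which gives $\mathbb E_W\langle W,m\rangle=\sqrt\tau\,\mathbb E_W[\mathbb E_{\pi'}|\xi|^2-|m|^2]$.

*A lower bound on $\phi_s$.* The function $\phi$ is convex in $(s,r)$. Jensen's inequality in $W$ gives $\phi(0,0,\tau)\le0$. Therefore
$$s\phi_s-\tau k\ge\phi(s,\tau,\tau).\tag{13}$$
Fix $\eta$ and set $\Phi(\alpha)=\phi(\alpha\eta,\alpha^2\eta,\alpha^2\eta)$. By (12) and (13),
$$\alpha\Phi'=s\phi_s-2\tau k-\tau M\ge\Phi-\tau(M+k).$$
Equivalently, $\frac d{d\alpha}\frac{\Phi}{\alpha\eta}\ge-(M+k)$. As $\alpha\to0$, the ratio $\Phi/(\alpha\eta)$ tends to $-V$. Integrating and applying (13) again gives
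$$\phi_s+V\ge\alpha k-\int_0^\alpha(M+k)(\alpha',\eta)\,d\alpha' .$$
Now average over $\eta$ and over $\alpha$ uniform on $[0,1/16]$. Using $|k|\le(M+|\zeta|^2)/2$, we obtain
$$\mathbb E\phi_s+V\ge-\tfrac1{16}\big(2\,\mathbb E|m|^2+|\zeta|^2\big).\tag{14}$$

*The change in $\Psi$.* The new noise variable is $(x'-X)/\sigma'=\sqrt{1+h}\,(g+u-\xi)$. Thus
$$\frac{\Psi(x',\sigma')}{1+h}=\mathbb E_{\pi'}|\xi|^2-\langle g,m\rangle-\tfrac12|m|^2-\langle u,m\rangle+\tfrac12|g+u|^2 .$$
By (12), the first two terms have $W$-expectation $-\phi_s-k$. From (2),
$$\mathbb E|u|^2+|\mathbb E\langle g,u\rangle|\le C\gamma\big(d+\Psi+|\zeta|^2\big).\tag{15}$$
Also $|k|\le M/16+4|\zeta|^2$ and $|\langle u,m\rangle|\le|m|^2/16+4|u|^2$. Together with (14), these bounds give
$$\mathbb E\frac{\Psi(x',\sigma')}{1+h}\le\Psi-\tfrac14\mathbb E|m|^2+C|\zeta|^2+C\gamma(d+\Psi).$$
Finally use $\Psi\ge0$, $h\le\gamma$ and (15). ∎

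### A.4 Step 3: Accumulated Error

For $n\le N$, let $A_n$ be (3) with the sum stopped at $n$, and put
$$\Gamma_n=A_n-\tfrac d2\log(2\pi\sigma_0^2)-\log p_{\sigma_n}(x_n).$$
By (7), $\mathbb E[\Gamma_n\mid\omega]$ is the KL divergence of the first $n$ steps from the backward chain that starts at $p_{\sigma_n}$ and uses the kernels $r_j$. In particular, it is at least $\mathrm{KL}(\mathrm{law}(x_n\mid\omega)\,\|\,p_{\sigma_n})\ge0$.

Since $\Psi\le\mathbb E[|Z|^2\mid x]$, we have $\int e^{\Psi/4}p_\sigma\le2^{d/2}$. The entropy inequality gives
$$\mathbb E[\Psi(x_n,\sigma_n)\mid\omega]\le4\,\mathbb E[\Gamma_n\mid\omega]+2d.\tag{16}$$

**Lemma 3.** *If $\gamma\Lambda\le c_0$, then $K:=\max_n\mathbb E\Gamma_{n\wedge N}\le Cd\,(\Delta_\mu(f)+\gamma\Lambda)$.*

*Proof.* Fix $\omega$ and $n\le N$. Use time $\theta=\sigma^{-2}$ and state $y=\theta x$. During step $j$, set $\lambda=\tau_j/h_j=\alpha_j/(2+\alpha_j)$. Define
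$$b_f^\pm=x-\tfrac{1\pm\lambda}2\,\sigma f .$$
Consider three path laws on $[\theta_0,\theta_n]$, each with noise variance $\lambda$.

* $P$ starts from $x\sim p_{\sigma_0}$ and has drift $b^+_{f^\mu}$. The ODE velocity in these coordinates is $x-\sigma f^\mu/2$, and the score is $-\sigma f^\mu$. Hence $x$ has marginals $p_\sigma$, and the backward drift is $b^-_{f^\mu}$.
* $Q$ starts from $x\sim\mathcal N(0,\sigma_0^2I)$ and has drift $b_f^+$, frozen at the start of each step. Its grid transitions are (2).
* $R$ runs backward from $x\sim p_{\sigma_n}$ with backward drift $b_f^-$, frozen at the later endpoint of each step. Its grid transitions are the $r_j$.

Let $I^+$ be the integral of $\lambda^{-1}$ times the squared difference between the forward drifts of $Q$ and $P$. Define $I^-$ in the same way from the backward drifts of $R$ and $P$. By convexity, the initial divergence is at most $d/(2\sigma_0^2)\le\gamma d/2$. Girsanov's formula gives
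$$\mathrm{KL}(Q\|P)\le\tfrac12\gamma d+\tfrac12\mathbb E_QI^+ .$$
In reverse time, $\log(dP/dR)=\mathcal M+I^-/2$, where $\mathcal M$ is a stochastic integral under $P$ with quadratic variation $I^-$. Since $\mathbb E_Pe^{\mathcal M-I^-/2}\le1$, the entropy inequality gives $\mathbb E_Q[\mathcal M-I^-/2]\le\mathrm{KL}(Q\|P)$. By data processing,
$$\mathbb E[\Gamma_n\mid\omega]\le\mathrm{KL}(Q\|R)\le\gamma d+\mathbb E_Q\big[I^++I^-\big].\tag{17}$$

Parametrize step $j$ by $\theta=\theta_j(1+\alpha_j(2+\alpha_j)\eta')$ with $0\le\eta'\le\eta_j$. Then $d\theta/\lambda=\theta_j(2+\alpha_j)^2d\eta'$. Under $Q$, the point at $\eta'$ is distributed as the result of a step (2) with parameters $(\alpha_j,\eta')$. Let $u_j(\eta')$ and $m_j(\eta')$ be the corresponding quantities from Lemma 2. Write $u_j,m_j$ for their values at $\eta_j$, and $\zeta_j=(f-f^\mu)(x_j,\sigma_j)$.

Each drift $b^\pm_{f^\mu}$ is a convex combination of $x$ and $D$. So step $j$ contributes to $I^++I^-$ at most
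$$C\int_0^{\eta_j}\big(|u_j(\eta')|^2+|m_j(\eta')|^2\big)d\eta'+C\gamma\big(|u_j|^2+|m_j|^2+|\zeta_j|^2+|\zeta_{j+1}|^2\big).$$
Now average over $\omega$. The variable $\eta_j$ is uniform on $[0,\gamma]$ and independent of $\alpha_j$ and of the past. Given the past, the integral therefore has expectation at most $\gamma\,\mathbb E(|u_j|^2+|m_j|^2)$. The event $\{j<N\}$ depends only on the past, so (17) gives
$$K\le\gamma d+C\gamma\,\mathbb E\sum_{j<N}\big(|u_j|^2+|m_j|^2\big)+Cd\,\Delta_\mu(f).$$

Sum (11) over $j<N$. The potential telescopes. Using (16) and $\gamma\bar N\le C\Lambda$,
$$\mathbb E\sum_{j<N}\big(|u_j|^2+|m_j|^2\big)\le C\Lambda(d+K)+Cd\,\Delta_\mu(f)/\gamma .$$
Thus $K\le C\gamma\Lambda(d+K)+Cd\,\Delta_\mu(f)$. Since $K$ is finite, it can be absorbed on the left when $c_0$ is small. ∎

We also need to bound the power of the output. We have $|x_N|^2\le2d+4\sigma_N^2\Psi(x_N,\sigma_N)$.

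Call the grid *good* if $\sigma_N\le\sigma_*$. The increments $\frac12\log(1+h_j)$ are independent, lie in $[0,\gamma]$, and have mean at least $\gamma/128$. The sum of $\bar N$ of them has mean at least $4\Lambda$, whereas $\log(\sigma_0/\sigma_*)\le2\Lambda$. By Chebyshev's inequality, the grid is bad with probability at most $C\gamma$. Hence $\mathbb E\sigma_N^2/\sigma_0^2\le C\gamma$, and (16) yields
$$\mathbb E|x_N|^2/\sigma_0^2\le C(\gamma d+K).\tag{18}$$

### A.5 Step 4: The Re-Noising Term

Fix a good grid, so that $\underline\sigma=\sigma_N\in[\sigma_*/2,\sigma_*]$. Let $U_\sigma=-\log p_\sigma$. Then $\nabla^2U_\sigma\preceq\sigma^{-2}I$, and the heat equation gives $\partial_{\sigma^2}U=\frac12(\Delta U-|\nabla U|^2)$.

Define $L^*$ and $S^*=A+L^*$ as in (4), but with the unclipped exact predictors
$$F^*_\rho=\frac{\rho}{\sigma(\rho)}f^\mu(\cdot,\sigma(\rho))=\rho\nabla U_{\sigma(\rho)}\quad\text{on }J,$$
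and $F_\rho^*=0$ elsewhere. On each interval of $J$, the difference $\sigma(\rho)^2-\rho^2$ is constant. Gaussian integration by parts gives
$$\frac d{d\log\rho}\mathbb E_ZU_{\sigma(\rho)}(x+\rho Z)=\mathbb E_Z\big[2\langle F^*_\rho,Z\rangle-|F^*_\rho|^2\big].$$
With $x=x_N$, the integral in $L^*$ therefore equals
$$\mathbb E_Z\Big[U_{\sigma(\rho_0)}(x+\rho_0Z)+\big(U_a(x+aZ)-U_a(x+\rho_1Z)\big)-U_{\sigma_0}(x+\sigma_0Z)\Big].$$
We bound the three terms in turn.

* For $0<\rho\le\rho_0$, the derivative of $\mathbb E_ZU_{\sqrt{\rho^2+\sigma_N^2}}(x+\rho Z)$ in $\rho^2$ is at most $\mathbb E_Z\Delta U\le d/\sigma_N^2$. So the first term is at most $U_{\sigma_N}(x)+4\gamma d$.
* By the Hessian bound, the second term is at most $\sigma_N^2d/(2a^2)\le\gamma d/2$.
* Cross-entropy is at least entropy, so $\mathbb E_ZU_{\sigma_0}(x+\sigma_0Z)\ge\frac d2\log(2\pi e\sigma_0^2)$.

Consequently,
$$S^*\le\Gamma_N+\frac{|x_N|^2}{2\sigma_0^2}+5\gamma d.\tag{19}$$

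Let $q_\omega$ be the law of $x_N$ given $\omega$, and set $\mathcal R(F)=\int_{\rho_0}^{\sigma_0}\mathbb E[|F_\rho-f^{q_\omega}|^2\mid\omega]\,d\rho/\rho$. Then $\mathbb E[S-S^*\mid\omega]=\mathcal R(F)-\mathcal R(F^*)$. Lemma 1 gives $\mathcal R(F^*)\le\mathbb E[S^*\mid\omega]$.

Split $F-f^{q_\omega}$ through $\Pi F^*$ and $\Pi f^{q_\omega}$. Since $\Pi$ is a contraction,
$$\mathcal R(F)\le3e_\omega+3\mathcal R(F^*)+C\Lambda e^{-d/2},$$
where $e_\omega=\int_J\mathbb E[|f-f^\mu|^2(x_N+\rho Z,\sigma(\rho))\mid\omega]\,d\rho/\rho$. Thus, on good grids,
$$\mathbb E[S\mid\omega]\le3\,\mathbb E[S^*\mid\omega]+3e_\omega+C\Lambda e^{-d/2}.\tag{20}$$

On bad grids, the bounds $|F_\rho|\le2\sqrt d$ and $p_\sigma\le(2\pi\sigma^2)^{-d/2}$ give
$$S\le\Gamma_N+\frac{|x_N|^2}{2\sigma_0^2}+C\Lambda d .$$
These grids have probability at most $C\gamma$. Average over $\omega$ and use (18)–(20), Lemma 3, $\mathbb E[\Gamma_N\mid\omega]\ge0$ and $e^{-d/2}\le\gamma$. This gives $\mathbb ES\le Cd(\Delta_\mu(f)+\gamma\Lambda)$ and proves Theorem 1. ∎

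## B Proof of Theorem 2

### B.1 The Test

Take $\gamma=c_1\varepsilon/\ell$. By choosing the universal constant $c_1$ small, we can make $\gamma\Lambda/\varepsilon$ smaller than any given constant. The hypothesis on $d$ then gives $d\ge\gamma^{-3}$.

Run (2) once. Divide $[\rho_0,\sigma_0]$ into intervals of equal logarithmic width $w\in[\gamma/2,\gamma]$. For interval $j$, draw two independent copies $e_j,e_j'$ of
$$|F_\rho(x_N+\rho Z)-\Pi Z|^2\in[0,16d],$$
with $\log\rho$ uniform in that interval and $Z$ fresh. Compute
$$\hat S=A+\frac{|x_N|^2}{2\sigma_0^2}+\frac d2+w\sum_j(e_j-d),\qquad \hat v=\frac w{2d^2}\sum_j(e_j-e_j')^2 .$$
**Accept if $\hat S\le\varepsilon d/2$ and $\hat v\le\varepsilon$.** The number of evaluations is $O(\Lambda/\gamma)=O(\ell^2/\varepsilon)$.

Condition on the run, and let $v=\mathbb E[\hat v\mid\text{run}]=wd^{-2}\sum_j\operatorname{Var}(e_j\mid\text{run})$. Independence and the clipping bound give
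$$\big|\mathbb E[\hat S\mid\text{run}]-S\big|\le C\Lambda,\qquad \operatorname{Var}(\hat S/d\mid\text{run})=wv,\qquad \operatorname{Var}(\hat v\mid\text{run})\le128wv.\tag{21}$$
Our choice of parameters ensures $C\Lambda\le\varepsilon d/8$.

### B.2 Soundness

We apply Chebyshev's inequality with (21). A run with $v>2\varepsilon$ is accepted with probability at most $256\gamma/\varepsilon$. A run with $v\le2\varepsilon$ and $S>3\varepsilon d/4$ is accepted with probability at most $128\gamma/\varepsilon$.

Suppose the test accepts with probability at least $1/3$. Then $G=\{S\le3\varepsilon d/4\}$ has probability at least $1/3-256\gamma/\varepsilon\ge1/4$. By (9), the law $\nu$ of $x_N$ given $G$ satisfies
$$\mathcal E_\nu(f)\le\tfrac34\varepsilon+\frac{\log4}d\le\varepsilon .$$
This proves (b).

### B.3 Completeness

We must show that $v$ is small for a nearly exact field. The next lemma says that the optimal denoising loss is nearly determined by the clean image and by the interval containing $\rho$. Let $\psi(r)=\min(r^2,16d)$. This function is $8\sqrt d$-Lipschitz in $r$ and $1$-Lipschitz in $r^2$.

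**Lemma 4.** *Let $X\sim\nu$ have finite variance, and put $r_\rho=|f^\nu(X+\rho Z,\rho)-Z|$. There are functions $c_j$ such that*
$$\sum_j\int_{\text{interval }j}\mathbb E\big(\psi(r_\rho)-c_j(X)\big)^2\frac{d\rho}\rho\le C\Lambda\Big(wd^2+\frac d{w^2}\Big).$$

*Proof.* Realize all noise levels by $Y_\theta=\theta X+B_\theta$, where $\theta=\rho^{-2}$ and $B$ is a Brownian motion. The posterior mean $D_\theta=\mathbb E[X\mid Y_\theta]$ is a martingale, and $r_\rho=\sqrt\theta\,|X-D_\theta|$. Let $\mathsf m(\theta)=\mathbb E|X-D_\theta|^2$. Comparison with the estimator $Y_\theta/\theta$ gives $\mathsf m(\theta)\le d/\theta$.

Define the information density
$$\iota_\theta=\langle Y_\theta,X\rangle-\tfrac\theta2|X|^2-\log\int e^{\langle Y_\theta,z\rangle-\theta|z|^2/2}\,\nu(dz).$$
Its gradient in $B_\theta$ is $X-D_\theta$. The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(\iota_\theta\mid X)\le\theta\,\mathsf m(\theta)\le d$. Itô's formula gives
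$$d\iota_\theta=\tfrac12|X-D_\theta|^2d\theta+\langle X-D_\theta,dB_\theta\rangle.$$

Let interval $j$ correspond to $[\theta_-,\theta_+]$, with $\theta_+=e^{2w}\theta_-$, and set
$$T_j=\frac{\theta_-}{\theta_+-\theta_-}\int_{\theta_-}^{\theta_+}|X-D_\theta|^2d\theta .$$
The stochastic integral over this interval has second moment at most $2wd$. The two facts about $\iota$ therefore imply $\mathbb E\operatorname{Var}(T_j\mid X)\le Cd/w^2$.

For $\theta$ in the interval, Minkowski's inequality and the martingale property give
$$\mathbb E\big(r_\rho-\sqrt{T_j}\big)^2\le2\delta_j+Cw^2d,\qquad \delta_j=\theta_-\big(\mathsf m(\theta_-)-\mathsf m(\theta_+)\big).$$
Summation by parts and $\theta\,\mathsf m(\theta)\le d$ show that $\sum_j\delta_j\le C\Lambda d$.

Take $c_j(X)=\min(\mathbb E[T_j\mid X],16d)$. By the two Lipschitz bounds on $\psi$,
$$\mathbb E\big(\psi(r_\rho)-c_j(X)\big)^2\le C\big(d\,\delta_j+w^2d^2+d/w^2\big).$$
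Multiply by $w$ and sum over the $O(\Lambda/w)$ intervals. ∎

Apply Lemma 4 to $\nu=q_\omega$ for each grid. Since $e_j=\psi(\sqrt{e_j})$,
$$|e_j-\psi(r_\rho)|\le8\sqrt d\,\big(|F_\rho-f^{q_\omega}|+|Z-\Pi Z|\big).$$
The conditional variance of $e_j$ is at most its mean squared distance from $c_j(x_N)$. Using Lemma 1, Theorem 1 and $d\ge\gamma^{-3}$, we obtain
$$\mathbb E\hat v=\mathbb Ev\le C\Big(\frac{\mathbb ES}d+\gamma\Lambda+\frac\Lambda{d\gamma^2}\Big)\le C\big(\Delta_\mu(f)+\gamma\Lambda\big).$$
By (10) and (21), we also have
$$\frac{\mathbb E\hat S_+}d\le\frac{\mathbb ES+1+C\Lambda}d+\sqrt{\gamma\,\mathbb Ev}\le C\big(\Delta_\mu(f)+\gamma\Lambda\big).$$
For $c$ and $c_1$ small, both bounds are at most $\varepsilon/12$. By Markov's inequality, the test rejects with probability at most $1/12+1/6<1/3$. This proves (a). ∎

## C Proof of Theorem 3

For $|z|\le\sqrt d$, the point mass at $z$ is a bounded law with exact field $(x-z)/\sigma$. Given an interval $I\subset[a,1/a]$, modify this field on
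$$\mathcal B_{z,I}=\{(x,\sigma):\sigma\in I,\ |x-z|<2\sigma\sqrt d\}$$
by setting it equal to a fixed vector of norm $2\sqrt d$. The modified field $\tilde f$ satisfies $|\Pi\tilde f|=2\sqrt d$ whenever $\sigma\in I$. For every law $\nu$ we have $\mathbb E|f^\nu|^2\le d$, so the triangle inequality gives
$$\mathcal E_\nu(\tilde f)\ge\int_I\frac{d\sigma}\sigma .$$
Suppose this integral exceeds $\varepsilon$. A test behaves identically on the two fields until it probes $\mathcal B_{z,I}$. A valid test run on the exact field must therefore probe $\mathcal B_{z,I}$ with probability at least $1/3$.

For the first claim, take $z=0$. The range $[a,1/a]$ contains $\lfloor\varepsilon^{-1}\log(1/a)\rfloor$ disjoint intervals of logarithmic width $2\varepsilon$. Each must be probed with probability at least $1/3$.

For the second claim, take $I=[a,2a]$, whose logarithmic width is $\log2>\varepsilon$. Choose $z$ uniformly in the ball of radius $\sqrt d$. By comparing volumes, a probe independent of $z$ lies in $\mathcal B_{z,I}$ with probability at most $(4a)^d\le2^{-d}$. At least $2^d/3$ probes are therefore needed. ∎
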